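\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\HH{\mathcal{H}}
\def\1{\mathbf{1}}
\let\la=\lambda
\let\ep=\varepsilon
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Joint continuity of optimal transportation up to a set of small mass}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fontbona, Gu\'erin and M\'el\'eard showed that a unique optimal transport map in $\RR^d$, whose source vanishes on sets of dimension $d-1$, is jointly measurable in the point and the marginals. Under the same hypotheses we pass from measurability to continuity. After a change on a set of mass at most $\ep$ for each pair of marginals, the map still transports the first marginal exactly onto the second, and it is jointly continuous at almost every point. It is jointly continuous everywhere if the targets share a compact convex support. For $d\ge2$ and a compact metric space of parameters, the hypothesis on the sources can be reduced to the absence of atoms if and only if this space is weakly infinite-dimensional. As an application we obtain stable strong couplings of martingale measures.
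\end{abstract}

\section{Introduction}

This note concerns the way an optimal transport map in $\RR^d$ depends on the space variable and on its two marginals together, when the cost is an arbitrary continuous function. Fontbona, Gu\'erin and M\'el\'eard \cite{FGM} proved that this dependence is measurable, and used it to couple martingale measures. Our purpose is to show that it becomes continuous once a small mass has been rerouted, with no error in the marginals, and to find out when their hypothesis on the source measure is needed for this. We return to martingale measures in the last section.

\medskip

All spaces of measures carry the weak topology, and $f_\#\mu$ is the image of $\mu$ under $f$. Fix a continuous cost $c:\RR^d\times\RR^d\to\RR_+$. A plan between probability measures $\mu,\nu$ on $\RR^d$ is a measure $\pi$ on $\RR^{2d}$ with these marginals. It is optimal if $\int c\,d\pi$ is finite and minimal. As in \cite{FGM}, \emph{Assumption $H(\mu,\nu,c)$} consists of two conditions:
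\begin{itemize}
\item[a)] every set of Hausdorff dimension at most $d-1$ is $\mu$-null;
\item[b)] there is exactly one optimal plan, and it equals $(\mathrm{id},T_{\mu,\nu})_\#\mu$ for a Borel map $T_{\mu,\nu}$.
\end{itemize}
For example, a) implies b) for the quadratic cost when the second moments are finite. Let $\HH$ be the set of all pairs satisfying this assumption. For a compact convex set $Y\subset\RR^d$, let $\HH_Y$ be the set of pairs in $\HH$ with $\supp\nu=Y$.

\medskip

We shall prove the following.

\begin{theo}\label{main}
For each $\ep>0$ there is a Borel map $S:\HH\times\RR^d\to\RR^d$ such that, for every $(\mu,\nu)\in\HH$,
\begin{itemize}
\item[i)] $S(\mu,\nu,\cdot)_\#\mu=\nu$;
\item[ii)] $\mu\{x:S(\mu,\nu,x)\ne T_{\mu,\nu}(x)\}\le\ep$;
\item[iii)] as a function of its three variables, $S$ is continuous at $(\mu,\nu,x)$ for $\mu$-almost every $x$.
\end{itemize}
Moreover, for each compact convex $Y$ there is an everywhere continuous map $S:\HH_Y\times\RR^d\to Y$ satisfying i) and ii).
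\end{theo}

This contains Theorem 1.1 of \cite{FGM}. Indeed, let $S_n$ correspond to $\ep=2^{-n}$, and put $T=\lim S_n$ where the limit exists and $T=0$ elsewhere. Then $T$ is Borel, and by the Borel--Cantelli lemma $T(\mu,\nu,\cdot)=T_{\mu,\nu}$ $\mu$-almost surely for every pair in $\HH$. It remains to compose $T$ with the given measurable family of marginals, whose parameter space needs no topology.

One cannot take $\ep=0$. Let $\mu$ be Lebesgue measure on $[0,1]$, let $K\subset[0,1]$ be a nowhere dense compact set of measure $1/2$, and take $\nu=(\delta_0+\delta_1)/2$ and $c(x,y)=\mathrm{dist}(x,K)|y|$. Then $H(\mu,\nu,c)$ holds with $T_{\mu,\nu}=\1_K$, and every version of this map is discontinuous at almost every point of $K$. Continuity everywhere also requires some condition on $\nu$, since continuous maps preserve connectedness of the support.

Our second result describes the role of a). A compact metric space $E$ is \emph{weakly infinite-dimensional} if, for every sequence of pairs $(A_n,B_n)$ of disjoint closed subsets, there are continuous functions $\varphi_n:E\to[-1,1]$, equal to $-1$ on $A_n$ and to $1$ on $B_n$, with no common zero. This class, introduced by Alexandrov, contains all finite-dimensional compacta but not the Hilbert cube; see \cite{En}.

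\begin{theo}\label{dim}
Let $d\ge2$ and let $E$ be a compact metric space.
\begin{itemize}
\item[1)] Suppose that $E$ is weakly infinite-dimensional. Let $\la\in E\mapsto(\mu_\la,\nu_\la)$ be continuous, with $\mu_\la$ atomless and b) satisfied for every $\la$. Then for each $\ep>0$ there is a Borel map $S(\la,x)$ satisfying i)--iii), with $\la$ in place of $(\mu,\nu)$. It can be chosen continuous if the $\nu_\la$ have a common compact convex support.
\item[2)] Otherwise there is a continuous family $(\mu_\la,\nu_\la)_{\la\in E}$ on $[0,1]^d$, satisfying b) for the quadratic cost and a uniform bound $\mu_\la(B(x,r))\le Cr^{d-1}$, for which no Borel map satisfies both i) and iii).
\end{itemize}
\end{theo}

In particular, for $d\ge2$, Theorem \ref{main} becomes false if ``at most $d-1$'' is replaced in a) by ``less than $d-1$''.

The measurability theorem of \cite{FGM} has been extended considerably. Bogachev and Malofeev \cite{BM} obtain Borel optimal plans and disintegrations for lower semicontinuous costs depending on the parameter. Toneian \cite{To} selects optimal maps for almost every parameter without uniqueness. These works weaken the hypotheses, whereas we strengthen the conclusion. As for continuity, it is known for unique optimal \emph{plans} \cite{Vi,BP}. It yields convergence in measure of the maps when the sources converge in total variation \cite{BP}. Popova \cite{Po} constructs nearly optimal maps continuous in the parameter, again for sources continuous in total variation; Corollary \ref{approx} below treats weakly continuous sources. Lavenant and Savar\'e \cite{LS} relate convergence of plans induced by maps to a Lusin-type property. They also construct jointly continuous transport maps when $\nu$ is a Lipschitz function of $\mu$ that does not split atoms. For a single volume-preserving map, a Lusin theorem respecting the measure goes back to Oxtoby and White; see \cite{AP}. I know of no earlier result giving i)--iii) together for weakly varying marginals, or the characterization in Theorem \ref{dim}.

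Theorem \ref{main} is proved in Section 2. We remove an open set of small mass, outside which the optimal map is jointly continuous, and whose image still reaches every part of the target. We then redefine the map on this set, layer by layer. The construction uses a form of the small boundary property of Lindenstrauss and Weiss \cite{LW}, which was studied for general sets of measures in \cite{EN}. Section 3 links this property to the dimension of the parameter space.

\section{Proof of Theorem \ref{main}}

We begin with a more general statement, in which the cost plays no part. Let $E$ be a separable metric space and $(\mu_\la)_{\la\in E}$ a continuous family of finite measures on $\RR^d$. For a function $f$ on $E\times\RR^d$ and a set $A\subset E\times\RR^d$, we denote the sections by $f_\la$ and $A_\la$, and we drop the index under $\mu_\la$. ``Almost everywhere'' (a.e.) means $\mu_\la$-almost everywhere for \emph{every} $\la$. We use the following terms.
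\begin{itemize}
\item A Borel map on $E\times\RR^d$ is \emph{almost continuous} if it is jointly continuous at a.e.\ point. If it also takes finitely many values, it is a \emph{step map}. A set $A$ is a \emph{continuity set} if $\1_A$ is almost continuous.
\item A continuous map $g:E\times\RR^d\to\RR^k$ is \emph{diffuse} if all the measures $(g_\la)_\#\mu_\la$ are atomless.
\item A family of Borel maps $T_\la$ is \emph{stable} if $\la\mapsto(\mathrm{id},T_\la)_\#\mu_\la$ is continuous.
\end{itemize}
Since $\la\mapsto\delta_\la\otimes\mu_\la$ is continuous, $\mu_\la(A)$ is upper semicontinuous in $\la$ when $A$ is closed, and $\int f\,d\mu_\la$ is continuous when $f$ is bounded and almost continuous. Thus almost continuous maps are stable, and $\1_A\mu_\la$ is a continuous family when $A$ is a continuity set. Our hypothesis will be
\begin{itemize}
\item[(D)] \emph{the diffuse functions are uniformly dense in $C_b(E\times\RR^d)$.}
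\end{itemize}
Until the end of the proof of the next theorem, $Y\subset\RR^d$ is compact and convex. By scaling we assume that its diameter is at most $1$.

\begin{theo}\label{lusin}
Let the $\mu_\la$ be probability measures satisfying (D). Let $(T_\la)$ be a stable family with values in $Y$, and put $\nu_\la=(T_\la)_\#\mu_\la$. For each $\ep\in(0,1)$ there is an almost continuous map $S:E\times\RR^d\to Y$ such that
$$(S_\la)_\#\mu_\la=\nu_\la\quad\text{and}\quad\mu_\la(S_\la\ne T_\la)\le\ep\qquad\text{for all }\la.$$
If $\supp\nu_\la=Y$ for all $\la$, then $S$ can be chosen continuous.
\end{theo}

Two lemmas are needed. Both hold for finite measures $\mu_\la$.

\begin{lem}\label{tools}
Assume (D).
\begin{itemize}
\item[1)] If $A\subset V$, with $A$ closed and $V$ open, there is an open continuity set $B$ with $A\subset B\subset V$.
\item[2)] Every continuous map $E\times\RR^d\to Y$ is a uniform limit of step maps with values in $Y$.
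\item[3)] If $(T_\la)$ is stable with values in $Y$ and $\delta:E\to(0,\infty)$ is continuous, there is a continuous $G:E\times\RR^d\to Y$ with $\int|G-T_\la|\,d\mu_\la<\delta(\la)$ for all $\la$.
\end{itemize}
\end{lem}

\begin{proof}
1) Take a continuous $f$ with values in $[0,1]$, equal to $1$ on $A$ and to $0$ off $V$. Take a diffuse $g$ with $|f-g|<1/2$, and put $B=\{g>1/2\}$.

2) Approximate each coordinate by a diffuse function, round it down to a fine grid, and project the resulting vector on $Y$.

3) For each $\la$ choose a continuous $G^\la:\RR^d\to Y$ satisfying the inequality at $\la$. By stability it satisfies the inequality on a neighbourhood of $\la$. Take a locally finite partition of unity $(\rho_i)$ subordinate to these neighbourhoods, with corresponding points $\la_i$. By convexity, $G(\la,x)=\sum_i\rho_i(\la)G^{\la_i}(x)$ is as required.
\end{proof}

We refer to the argument in 3) as \emph{patching}. The next proof uses Milyutin's lemma \cite{Pe}: there are a continuous map $p$ from the Cantor set $\Delta\subset[0,1]$ onto $Y$, and a continuous family $(\kappa_y)_{y\in Y}$ of probability measures on $\Delta$, such that $p_\#\kappa_y=\delta_y$. The idea of combining it with quantile functions comes from Bogachev and Kolesnikov \cite{BK}.

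\begin{lem}\label{cell}
Assume (D) and let $A$ be a continuity set.
\begin{itemize}
\item[1)] For $s\in(0,1)$ there is an open continuity set $R\subset A$ with $\mu_\la(R)=s\mu_\la(A)$ for all $\la$.
\item[2)] If $(\tau_\la)$ is a continuous family of measures on $Y$ with $\tau_\la(Y)=\mu_\la(A)$, there is an almost continuous $S:E\times\RR^d\to Y$ with $(S_\la)_\#(\1_A\mu_\la)=\tau_\la$ for all $\la$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a real diffuse function $g$. For $\la$ in the open set $E_A=\{\la:\mu_\la(A)>0\}$, put
$$U(\la,x)=\mu_\la\{x'\in A_\la:g(\la,x')\le g(\la,x)\}\big/\mu_\la(A).$$
The distribution function of a continuous family of atomless measures on $\RR$ is jointly continuous. Hence $U$ is continuous on $E_A\times\RR^d$. Also $U_\la$ is uniform on $[0,1]$ under $\1_A\mu_\la/\mu_\la(A)$. For 1), let $R$ be the set of interior points of $A$ at which $\la\in E_A$ and $U<s$.

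For 2), given a probability measure $\sigma$ on $Y$, let $Q_\sigma:(0,1)\to\Delta$ be the quantile function of $\int\kappa_y\,\sigma(dy)$. Put $\xi(\sigma,u)=p(Q_\sigma(u))$, and give $\xi$ a fixed value $y_0\in Y$ for $u\in\{0,1\}$. The map $\xi$ is Borel, and $\xi(\sigma,\cdot)$ has law $\sigma$. It is jointly continuous at $(\sigma,u)$ whenever $Q_\sigma$ is continuous at $u$, and so for all but countably many $u$. Set $S=\xi(\tau_\la/\mu_\la(A),U)$ on $A\cap(E_A\times\RR^d)$, and $S=y_0$ elsewhere. This gives the required images. Almost every point is either exterior to $A$, or interior to $A$ with $\la\in E_A$. Therefore $S$ is almost continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lusin}]
\emph{Step 1: the set to be rerouted.} Put $\theta=\ep/2$ and, for $n\ge1$,
$$\theta_n=16^{-n}\theta,\qquad\delta_n=2^{-n-2}\theta_n.$$
By Lemma \ref{tools}, choose continuous maps $G_n$ and step maps $J_n$, with values in $Y$, such that $\int|G_n-T_\la|\,d\mu_\la<\delta_n$ and $|J_n-G_n|\le\delta_n$. Choose also open continuity sets $B'_n$ with
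$$\{|G_{n+1}-G_n|\ge2^{-n}\}\subset B_n'\subset\{|G_{n+1}-G_n|>2^{-n-1}\}.$$
Markov's inequality gives $\mu_\la(B'_n)\le\theta_n$. By Lemma \ref{cell} there is an open continuity set $R_n$ which, for every $\la$, contains exactly the proportion $\theta_n$ of each level set of $J_n$. There is also an open continuity set $B_0$ of constant mass $\theta$. Define
$$B_n=B'_n\cup R_n\quad(n\ge1),\qquad O=\bigcup_{n\ge0}B_n.$$
Then $\mu_\la(B_n)\le2\theta_n$ for $n\ge1$, and $\theta\le\mu_\la(O)\le\ep$.

On the closed set $O^c$ the maps $G_n$ converge uniformly. Extend their limit to a continuous map $F:E\times\RR^d\to Y$. We have $F_\la=T_\la$ a.e.\ on $O^c$. Put
$$\mu'_\la=\1_O\mu_\la,\qquad\nu'_\la=(T_\la)_\#\mu'_\la=\nu_\la-(F_\la)_\#(\mu_\la-\mu'_\la).$$
The family $\mu'_\la$ is continuous, since $\1_{B_0\cup\dots\cup B_n}\mu_\la$ converges to it in total variation, uniformly in $\la$. Hence $\nu'_\la$ is continuous too. For a $1$-Lipschitz function $\varphi\ge0$ on $Y$, the choice of $R_n$ gives
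$$\int\varphi\,d\nu'_\la\ge\int_{R_n}\varphi(J_n)\,d\mu_\la-2\delta_n=\theta_n\int\varphi(J_n)\,d\mu_\la-2\delta_n\ge\theta_n\Big(\int\varphi\,d\nu_\la-2^{-n}\Big).$$
As $n$ is arbitrary, it follows that
\begin{equation}\label{support}
\supp\nu'_\la=\supp\nu_\la\quad\text{for all }\la.
\end{equation}
It now suffices to find a map $S$ with the required continuity, equal to $F$ off $O$, and such that $(S_\la)_\#\mu'_\la=\nu'_\la$.

\medskip
\emph{Step 2: arbitrary targets.} For $n\ge1$, take a step map $F_n$ with values in $Y$ and $|F_n-F|\le2^{-n}$. The set $O$ is partitioned into $B_0$ and the countably many continuity sets
$$L_{n,y}=\Big(B_n\setminus\bigcup_{j<n}B_j\Big)\cap\{F_n=y\},$$
where $n\ge1$ and $y$ is a value of $F_n$. Define $r_n(\la,y)$ by
\begin{equation}\label{radius}
\int\big(r_n(\la,y)-|y-z|\big)^+\,\nu'_\la(dz)=2^{-n}\theta.
\end{equation}
The integral is jointly continuous in $\la$ and the radius. It vanishes at radius $0$, is at least $\theta$ at radius $2$, and is strictly increasing where it is positive. So $r_n(\la,y)\in(0,2)$ is well defined and continuous in $\la$. The measures
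$$\tau^{n,y}_\la(dz)=\mu_\la(L_{n,y})\,\frac{2^n}{\theta}\,\big(r_n(\la,y)-|y-z|\big)^+\,\nu'_\la(dz)$$
are continuous in $\la$ and have mass $\mu_\la(L_{n,y})$. They satisfy
$$\sum_{n,y}\tau_\la^{n,y}\le\sum_{n\ge1}2\theta_n\frac{2^{n+1}}{\theta}\,\nu'_\la=\frac47\,\nu'_\la,$$
and the series converges in total variation, uniformly in $\la$. Thus $\tau^0_\la=\nu'_\la-\sum_{n,y}\tau^{n,y}_\la$ is a continuous family of positive measures of mass $\mu_\la(B_0)$.

Define $S$ on $B_0$ and on each $L_{n,y}$ by Lemma \ref{cell}, with targets $\tau^0_\la$ and $\tau^{n,y}_\la$. On $L_{n,y}$, compose it with the projection on the closed ball of centre $y$ and radius $r_n(\la,y)$. This preserves the image measures and the points of continuity, and the values stay in $Y$. Put $S=F$ off $O$. Then $S$ is Borel, sends $\mu'_\la$ to $\nu'_\la$, and is continuous at a.e.\ point of $O$.

By \eqref{support}, a.e.\ point $(\la,x)\in O^c$ lies outside every $\overline{B_n}$ and satisfies $y:=F(\la,x)\in\supp\nu'_\la$. We show that $S$ is continuous at such a point. Since $F$ is continuous, we need only consider sequences $(\la_j,x_j)\to(\la,x)$ with $(\la_j,x_j)\in L_{n_j,y_j}$. Necessarily $n_j\to\infty$, and so $y_j\to y$. For $\eta>0$ and large $j$, \eqref{radius} implies
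$$\big(r_{n_j}(\la_j,y_j)-2\eta\big)\,\nu'_{\la_j}(B(y,\eta))\le2^{-n_j}\theta.$$
Moreover $\liminf_j\nu'_{\la_j}(B(y,\eta))\ge\nu'_\la(B(y,\eta))>0$, the ball being open. Hence $r_{n_j}(\la_j,y_j)\to0$, and $S(\la_j,x_j)\to y$. This proves the first assertion.

\medskip
\emph{Step 3: targets with support $Y$.} In this step all notions refer to the family $(\mu'_\la)$, which inherits (D). We construct continuous maps $F^k$ and almost continuous maps $S^k$, with values in $Y$, such that
\begin{equation}\label{induction}
F^k=F\text{ off }O,\qquad(S^k_\la)_\#\mu'_\la=\nu'_\la,\qquad|S^k-F^k|\le2^{-k}\text{ a.e.},
\end{equation}
and $|F^{k+1}-F^k|\le2^{-k}$ everywhere. The uniform limit $S$ of the $F^k$ is then also the a.e.\ limit of the $S^k$, and has the desired properties. Start with $F^0=F$, and obtain $S^0$ from Lemma \ref{cell}.

Suppose $F^k$ and $S^k$ are given, and put $\eta=2^{-k-3}$. Take a finite partition of unity $(\varphi_i)$ on $Y$, made of nonzero Lipschitz functions with supports of diameter at most $\eta$. Write $i\sim j$ if $\varphi_i\varphi_j\not\equiv0$. This graph is connected because $Y$ is. By \eqref{support}, the continuous functions
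$$b_{ij}(\la)=\int\varphi_i\varphi_j\,d\nu'_\la$$
are positive when $i\sim j$. There is a linear map $\ell$ assigning to each vector $v$ of sum zero a matrix supported on $\{i\sim j\}$, with row sums $v_i$ and column sums $0$. Indeed, the vectors $e_i-e_j$ along the edges of a spanning tree form a basis, and for such a vector we put $1$ in position $(i,j)$ and $-1$ in position $(j,j)$. Let $\delta(\la)$ be a small constant multiple of $\min_{i\sim j}b_{ij}(\la)$, so that $b_{ij}(\la)+\ell_{ij}(v)>0$ for $i\sim j$ whenever $|v_l|\le\mathrm{Lip}(\varphi_l)\,\delta(\la)$ for all $l$.

Lemma \ref{tools} gives a continuous $G$ with $\int|G-S^k|\,d\mu'_\la<\delta(\la)/2$. Project $G$ pointwise on the closed ball of centre $F^k$ and radius $2^{-k}$. By \eqref{induction} the inequality is preserved. Patching the functions $\min(1,n\,\mathrm{dist}(\cdot,O^c))$, $n\ge1$, gives a continuous $\chi$ with values in $[0,1]$, vanishing off $O$, with $\int(1-\chi)\,d\mu'_\la<\delta(\la)/2$. Put
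$$F^{k+1}=\chi G+(1-\chi)F^k.$$
Then $F^{k+1}=F$ off $O$, $|F^{k+1}-F^k|\le2^{-k}$, and $\int|F^{k+1}-S^k|\,d\mu'_\la<\delta(\la)$.

Let $a_i=\int\varphi_i(F^{k+1})\,d\mu'_\la$ and $b_j=\int\varphi_j\,d\nu'_\la$. By the choice of $\delta$, the matrix $w_{ij}=b_{ij}+\ell_{ij}(a-b)$ is nonnegative, with row sums $a_i>0$ and column sums $b_j>0$. Consequently
$$\gamma_\la=\sum_{i,j}\frac{w_{ij}}{a_ib_j}\,\big(\varphi_i(F_\la^{k+1})\,\mu'_\la\big)\otimes\big(\varphi_j\,\nu'_\la\big)$$
is a continuous family with marginals $\mu'_\la$ and $\nu'_\la$. It is carried by the set $\{|y-F^{k+1}_\la(x)|\le2\eta\}$. Take a step map $J$ with $|J-F^{k+1}|\le\eta$. On each level set $A$ of $J$, define $S^{k+1}$ by Lemma \ref{cell} with $\tau_\la=\gamma_\la(A_\la\times\cdot)$. Then $S^{k+1}$ sends $\mu'_\la$ to $\nu'_\la$, and $|S^{k+1}-J|\le3\eta$ a.e. Hence $|S^{k+1}-F^{k+1}|\le4\eta=2^{-k-1}$ a.e., which completes the induction.
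\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $E=\HH$ or $E=\HH_Y$, write $\la=(\mu_\la,\nu_\la)$, and let $T_\la$ be the optimal map. We check the hypotheses of Theorem \ref{lusin}.

\emph{Condition b) implies stability.} If $\la_n\to\la$, the corresponding optimal plans are tight, and each of their limit points is a $c$-cyclically monotone plan between $\mu_\la$ and $\nu_\la$ \cite[Theorem 5.20]{Vi}. For a continuous real cost $c\ge0$ with finite optimal value, such a plan is optimal \cite[Theorem 5.10(ii)]{Vi}. By uniqueness it equals $(\mathrm{id},T_\la)_\#\mu_\la$.

\emph{Condition a) implies (D).} Let $f\in C_b(E\times\RR^d)$ and $\eta>0$. The functions $\psi_z(x)=\prod_i(1-|x_i-z_i|)^+$, $z\in\mathbb Z^d$, form a partition of unity. By the Weierstrass theorem and patching, there are continuous functions $P_z(\la,x)$, polynomial in $x$, with $|P_z-f|<\eta$ on $E\times\supp\psi_z$. Then
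$$g(\la,x)=\sum_z\psi_z(x)P_z(\la,x)+\eta\sin x_1$$
is continuous and $|g-f|\le2\eta$. On each unit cube of the lattice, $g_\la$ coincides with a nonconstant real analytic function. Its level sets therefore have Hausdorff dimension at most $d-1$, so $g$ is diffuse.

For $E=\HH_Y$, Theorem \ref{lusin} now applies directly. For $E=\HH$, take a homeomorphism $h$ of $\RR^d$ onto an open ball. Apply Theorem \ref{lusin} to $h\circ T_\la$, with the closed ball as $Y$. The resulting map $S'$ lies in the open ball a.e. Put $S=h^{-1}\circ S'$ where this is defined, and $S=0$ elsewhere. Then i)--iii) hold.
\end{proof}

\section{Proof of Theorem \ref{dim}}

The first part rests on a lemma which removes one coordinate without creating atoms. The use of compactness in its induction is adapted from Uspenskij's selection theorem \cite{Us}. That theorem assumes property $C$, which concerns arbitrary open covers; here only pairs of closed sets are needed.

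\begin{lem}\label{reduce}
Let $E$ be a weakly infinite-dimensional compact metric space and let $k\ge1$. Let $(\sigma_\la)$ be a continuous family of atomless probability measures on a compact cube $K\subset\RR^{k+1}$. Then the maps that are diffuse for $(\sigma_\la)$ are dense in $C(E\times K;\RR^k)$.
\end{lem}

\begin{proof}
For $u\in C(K;\RR^k)$ put
$$\beta(\la,u)=\sigma_\la\otimes\sigma_\la\{(x,x'):u(x)=u(x')\}.$$
This function is upper semicontinuous in $(\la,u)$, and it vanishes exactly when $u_\#\sigma_\la$ is atomless. As $E$ is compact, the set $\mathcal O_\alpha$ of maps $g$ with $\beta(\la,g_\la)<\alpha$ for all $\la$ is open, and $\mathcal O_2$ is the whole space. By Baire's theorem it suffices to prove that $\mathcal O_{\alpha/2}$ is dense in $\mathcal O_\alpha$.

Let $g\in\mathcal O_\alpha$. By upper semicontinuity and compactness, every small enough $\eta>0$ satisfies
\begin{equation}\label{near}
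\sigma_\la\otimes\sigma_\la\{|g_\la(x)-g_\la(x')|\le2\eta\}<\alpha\quad\text{for all }\la.
\end{equation}
Choose a continuous $P(\la,x)$, polynomial in $x$ of degree at most some $N$, with $|P-g|\le\eta/2$. For $j\ge1$ put
$$u_j(x)=a_j(x_1^{N+j},\dots,x_k^{N+j}),\qquad v_j(x)=a_j(x_2^{N+j},\dots,x_{k+1}^{N+j}),$$
with $a_j>0$ so small that $|u_j|,|v_j|\le2^{-j-1}\eta$ on $K$. For $t\in[-1,1]^n$ let
$$P_{\la,t}=P_\la+\sum_{j\le n}(t_j^+u_j+t_j^-v_j).$$
Then $|P_{\la,t}-g_\la|\le\eta$. We claim that, for $t,s\in[-1,1]^n$,
\begin{equation}\label{two}
t_n>0>s_n\quad\Longrightarrow\quad\beta(\la,P_{\la,t})+\beta(\la,P_{\la,s})<\alpha.
\end{equation}
On a level set of the pair $(P_{\la,t},P_{\la,s})$, each of $x_1^{N+n},\dots,x_{k+1}^{N+n}$ equals a polynomial of lower total degree. The restrictions of all polynomials to this set thus form a finite-dimensional space, so the set is finite. By Fubini's theorem, the two sets measured in \eqref{two} have null intersection. Both lie in the set measured in \eqref{near}, which proves the claim.

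Call $(\la,t)$ \emph{bad} if $\beta(\la,P_{\la,t})\ge\alpha/2$. This is a closed condition. We construct pairs $(A_n,B_n)$ of disjoint closed subsets of $E$ such that no bad point lies in the compact set $Z_n\subset E\times[-1,1]^n$ defined by
$$\max_{j\le n}|t_j|=1,\qquad t_j\le0\text{ if }\la\in\mathrm{int}\,A_j,\qquad t_j\ge0\text{ if }\la\in\mathrm{int}\,B_j\qquad(j\le n).$$
Start with $Z_0=\emptyset$. Given $Z_{n-1}$, compactness provides $r\in(0,1)$ such that $Z_{n-1}\times[-r,r]$ contains no bad point. Let $A_n'$ and $B_n'$ be the projections on $E$ of the sets of bad points with $t_n\ge r$ and with $t_n\le-r$, respectively. They are compact, and disjoint by \eqref{two}. Take for $A_n$ and $B_n$ disjoint closed neighbourhoods of them.

Let $(\la,t)\in Z_n$. If $|t_n|\le r$, this point lies in $Z_{n-1}\times[-r,r]$. If $t_n>r$, then $\la\notin A_n'$. If $t_n<-r$, then $\la\notin B_n'$. In each case the point is not bad, as required.

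Now take functions $\varphi_j$ for the pairs $(A_j,B_j)$, as in the definition of weak infinite-dimensionality. By compactness, $\varphi_1,\dots,\varphi_n$ have no common zero for some $n$. Put $t_j(\la)=\varphi_j(\la)/\max_{i\le n}|\varphi_i(\la)|$. Then $(\la,t(\la))\in Z_n$ for every $\la$. So $P_{\la,t(\la)}$ defines an element of $\mathcal O_{\alpha/2}$ within $\eta$ of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}, part 1)]
In the proof of Theorem \ref{main}, condition a) served only to obtain (D). So it suffices to prove (D).

Let $f\in C_b(E\times\RR^d)$. The map $u=(f,\arctan x_1,\dots,\arctan x_d)$ is bounded, and it is diffuse because it is injective in $x$. Apply Lemma \ref{reduce} to $\sigma_\la=(u_\la)_\#\mu_\la$, and obtain a diffuse $g$ close to the projection on the first $d$ coordinates. Then $g(\la,u(\la,x))$ is bounded and diffuse, has one coordinate fewer than $u$, and its first coordinate is uniformly close to $f$. After $d$ such steps we have a real diffuse function as close to $f$ as we wish.
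\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}, part 2)]
Let $K=[0,1]^d$, and let $p_i:K\to[0,1]^{d-1}$ omit the $i$-th coordinate. We write $|\cdot|$ for Lebesgue measure on either cube. Let $\mathcal Q$ be the set of $d$-tuples $(m_1,\dots,m_d)$ of measures on $K$ such that each $(p_i)_\#m_i$ is Lebesgue measure. Keller's theorem states that an infinite-dimensional metrizable compact convex subset of a locally convex space is homeomorphic to $[-1,1]^{\mathbb N}$; see \cite{BPe}. It applies to $\mathcal Q$.

There is a continuous map $m:E\to\mathcal Q$ such that
\begin{equation}\label{coincide}
\text{every continuous }\Phi:E\to\mathcal Q\text{ agrees with }m\text{ at some point.}
\end{equation}
We recall the classical argument, identifying $\mathcal Q$ with $[-1,1]^{\mathbb N}$. Take pairs $(A_n,B_n)$ which show that $E$ is not weakly infinite-dimensional. Let the $n$-th coordinate $m^{(n)}$ of $m$ equal $-1$ on $A_n$ and $1$ on $B_n$. For $0<s<1$, the functions $(m^{(n)}-s\Phi^{(n)})/(1-s)$, truncated to $[-1,1]$, take these same values on $A_n$ and $B_n$. They therefore have a common zero. Letting $s\to1$ and using compactness gives \eqref{coincide}.

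\emph{The family.} Let $\zeta$ be surface measure on $\Pi=K\cap\{x_1=1/2\}$. Let $\mu_\la$ be the probability measure proportional to
$$\1_K\,dx+\zeta+|x_1-\tfrac12|\sum_{i=1}^dm_i(\la).$$
Put $T(x)=\1_{\{x_1>1/2\}}e_1$ and $\nu_\la=T_\#\mu_\la$. Both families are continuous, the second because $(x_1-1/2)^+$ is continuous. Each measure in the sum gives mass at most $(2r)^{d-1}$ to a ball of radius $r$, whence the stated bound.

For the quadratic cost, the optimal plans are those which maximize $\int(x_1-1/2)y_1\,d\pi$. This integral is at most $\int(x_1-1/2)^+d\mu_\la$, with equality for $T$. Equality forces $y=e_1$ on $\{x_1>1/2\}$, which exhausts the mass of $\nu_\la$ at $e_1$. So b) holds.

We also have $m_i(\la)\ll\mu_\la$. This is clear off $\Pi$. On $\Pi$ it holds because $p_i$ sends $\zeta$-null subsets of $\Pi$ to Lebesgue null sets.

\emph{The obstruction.} Suppose $S$ satisfies i) and iii). Let $Z$ be the boundary, in $E\times K$, of the set $W$ where the first coordinate of $S$ exceeds $1/2$. Almost every point is a point of continuity at which $S\in\{0,e_1\}$. Hence $\mu_\la(Z_\la)=0$, and so
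\begin{equation}\label{null}
m_i(\la)(Z_\la)=0\quad\text{for all }i,\la.
\end{equation}
Both values $0$ and $e_1$ have positive probability. Thus each parameter has a neighbourhood $V$ for which there are nonempty open sets $D,D'\subset K$ with $V\times D\subset W$ and $(V\times D')\cap W=\emptyset$.

Join two independent uniform points of $K$ by changing one coordinate at a time. The $i$-th segment of this path projects under $p_i$ to a uniform point. If the path starts in $D$ and ends in $D'$, it meets $Z_\la$ for every $\la\in V$. Therefore $\sum_i|p_i(Z_\la)|\ge|D||D'|$ on $V$. By compactness there is $b>0$ such that
$$\sum_i|p_i(Z_\la)|>b\quad\text{for all }\la\in E.$$
By \eqref{null} and Dini's theorem, for large $n$ the function $f=(1-n\,\mathrm{dist}(\cdot,Z))^+$ satisfies
$$\sum_i\int f_\la\,dm_i(\la)<b\quad\text{for all }\la.$$
On the other hand, fix $\la$. Lift Lebesgue measure through $p_i$ by choosing on each fibre the lowest point of $Z_\la$, or the lowest point of the fibre if it misses $Z_\la$. This Borel choice gives an element $m'\in\mathcal Q$ with $\sum_i\int f_\la\,dm'_i>b$. Patching yields a continuous $\Phi:E\to\mathcal Q$ with $\sum_i\int f_\la\,d\Phi_i(\la)>b$ for every $\la$. Then $\Phi$ never agrees with $m$, contradicting \eqref{coincide}.
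\end{proof}

If nearly optimal maps are enough, b) can be dropped as well.

\begin{coro}\label{approx}
Let $(\mu_\la,\nu_\la)_{\la\in E}$ be a continuous family of pairs of probability measures carried by a fixed closed ball $K$, with $E$ a separable metric space. Assume either that every $\mu_\la$ satisfies a), or that the $\mu_\la$ are atomless and $E$ is compact and weakly infinite-dimensional. Then for each $\ep>0$ there is an almost continuous map $S$ such that each $S_\la$ sends $\mu_\la$ to $\nu_\la$, at a cost within $\ep$ of the optimal value. It can be chosen continuous if the $\nu_\la$ have a common convex support.
\end{coro}

\begin{proof}
In both cases (D) holds. For a bounded continuous cost and continuous marginals, there is a continuous family of plans $\gamma_\la$ with cost within $\ep/3$ of the optimal value \cite[Theorem 3.7]{BP}; we apply this on $K\times K$. Take a step map $J$ with values in $K$ and $|J(\la,x)-x|\le\eta$ on $E\times K$. On each level set $A$ of $J$, define $S$ by Lemma \ref{cell} with $\tau_\la=\gamma_\la(A_\la\times\cdot)$.

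The law of $(J_\la(x),S_\la(x))$ under $\mu_\la$ is that of $(J_\la(x),y)$ under $\gamma_\la$. By uniform continuity of $c$ on $K\times K$, the two costs differ by at most $\ep/3$ when $\eta$ is small. For the last assertion, apply Theorem \ref{lusin} to the stable family $(S_\la)$. Changing it on a small enough mass alters the cost by at most $\ep/3$.
\end{proof}

For $d\ge2$, Theorem \ref{dim} shows that the atomless case of the corollary fails over every other compact metric space.

\section{Application: stable strong coupling of martingale measures}

Let $M$ be an orthogonal martingale measure on $\RR_+\times\RR^d$, in the sense of \cite{Wa}, with covariance measure $q_t(da)\,dk_t$. Here $k$ is predictable and increasing, with $k_0=0$. Assume that $(q_t,\hat q_t)$ is a predictable process with values in $\HH$. Following \cite{FGM}, the Borel version $T$ of the optimal map defines a martingale measure with covariance $\hat q_t(da)\,dk_t$ by
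$$M^*_t(\phi)=\int_0^t\!\!\int\phi\big(T(q_s,\hat q_s,a)\big)\,M(ds,da).$$
Let $\hat M$ be defined in the same way from the map $S$ of Theorem \ref{main}. This second coupling tolerates errors both in the covariances and in the marks $a$.

\begin{theo}
The orthogonal martingale measure $\hat M$ has covariance $\hat q_t(da)\,dk_t$. If $\phi\in C_b(\RR^d)$ and $\EE k_R<\infty$, then
$$\EE\sup_{t\le R}|\hat M_t(\phi)-M^*_t(\phi)|^2\le16\,\ep\,\|\phi\|_\infty^2\,\EE k_R.$$
Suppose moreover that $(q^n,\hat q^n)$ are predictable processes in $\HH$ converging to $(q,\hat q)$, $\PP(d\omega)dk_s$-a.e. Suppose also that $\alpha^n_s(a)$ are predictable and converge to $a$, $\PP(d\omega)dk_s\,q_s(da)$-a.e. Then
$$\EE\sup_{t\le R}\Big|\int_0^t\!\!\int\phi\big(S(q^n_s,\hat q^n_s,\alpha^n_s(a))\big)\,M(ds,da)-\hat M_t(\phi)\Big|^2\longrightarrow0.$$
\end{theo}

\begin{proof}
All integrands are predictable because $S$ and $T$ are Borel. Disjoint sets have disjoint preimages, so $\hat M$ is orthogonal, and i) identifies its covariance. For bounded predictable $\psi$, Doob's inequality gives
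$$\EE\sup_{t\le R}\Big|\int_0^t\!\!\int\psi\,dM\Big|^2\le4\,\EE\int_0^R\!\!\int\psi^2\,dq_s\,dk_s.$$
In both assertions, the difference $\psi$ of the integrands is bounded by $2\|\phi\|_\infty$. In the first, it vanishes off a set of $q_s$-mass at most $\ep$, by ii). In the second, it tends to $0$ almost everywhere by iii), and dominated convergence applies.
\end{proof}

\begin{rem}
A version that is only measurable does not give this convergence: $T(q^n_s,\hat q^n_s,\cdot)$ is arbitrary on $q^n_s$-null sets, and such a set may carry $q_s$. The Wasserstein control sought in \cite{FGM} survives with a small loss. If the cost is quadratic, the measures are carried by a set of diameter $D$, and $\phi$ is $L$-Lipschitz, the same proof gives
$$\EE\sup_{t\le R}|M_t(\phi)-\hat M_t(\phi)|^2\le4L^2\,\EE\int_0^R\big(W_2^2(q_s,\hat q_s)+\ep D^2\big)\,dk_s,$$
where $W_2$ is the quadratic Wasserstein distance.
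\end{rem}

\begin{thebibliography}{99}
\bibitem{AP} S. Alpern, V. S. Prasad, \emph{Typical Dynamics of Volume Preserving Homeomorphisms}, Cambridge University Press, 2000.
\bibitem{BPe} C. Bessaga, A. Pe\l czy\'nski, \emph{Selected Topics in Infinite-Dimensional Topology}, PWN, 1975.
\bibitem{BK} V. I. Bogachev, A. V. Kolesnikov, Open mappings of probability measures and the Skorokhod representation theorem, \emph{Theory Probab. Appl.} 46 (2002).
\bibitem{BM} V. I. Bogachev, I. I. Malofeev, Kantorovich problems and conditional measures depending on a parameter, arXiv:1904.03642.
\bibitem{BP} V. I. Bogachev, S. N. Popova, Optimal transportation of measures with a parameter, arXiv:2111.13014.
\bibitem{EN} G. A. Elliott, Z. Niu, On the small boundary property, $\mathcal Z$-absorption, and Bauer simplexes, arXiv:2406.09748.
\bibitem{En} R. Engelking, \emph{Theory of Dimensions, Finite and Infinite}, Heldermann, 1995.
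\bibitem{FGM} J. Fontbona, H. Gu\'erin, S. M\'el\'eard, Measurability of optimal transportation and strong coupling of martingale measures, arXiv:0809.1111.
\bibitem{LS} H. Lavenant, G. Savar\'e, Continuous transformations of probability measures and their transport representations, arXiv:2604.16653.
\bibitem{LW} E. Lindenstrauss, B. Weiss, Mean topological dimension, \emph{Israel J. Math.} 115 (2000).
\bibitem{Pe} A. Pe\l czy\'nski, Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions, \emph{Dissertationes Math.} 58 (1968).
\bibitem{Po} S. N. Popova, Approximate Monge solutions continuously depending on the parameter, arXiv:2302.12754.
\bibitem{To} D. Toneian, Measurable universality and selection in optimal transport, arXiv:2611.37551.
\bibitem{Us} V. V. Uspenskij, A selection theorem for $C$-spaces, \emph{Topology Appl.} 85 (1998).
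\bibitem{Vi} C. Villani, \emph{Optimal Transport, Old and New}, Springer, 2009.
\bibitem{Wa} J. B. Walsh, An introduction to stochastic partial differential equations, \emph{Lecture Notes in Math.} 1180, Springer, 1986.
\end{thebibliography}

\end{document}
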